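# The order of the Newton generalized conjugate gradient method at multiple roots

Claude

*Autonomous unpublished manuscript*

**Summary.** The NNGCG method of Axelsson and Chronopoulos minimizes the residual norm over stored inexact Newton directions. We study its untruncated form, with exact minimization, near a root of finite multiplicity $\mu$ of a smooth Fredholm map of index zero. Any corank is allowed. Bounded directions, with forcing terms bounded away from one, give R-linear convergence. If the directions and the forcing terms are of the order of the error, the R-order is at least the root $\lambda_\mu>1$ of
$$\mu\lambda^\mu=\lambda^{\mu-1}+\dots+\lambda+2 .$$
For every $\mu\ge2$ this order is attained in Hilbert space by suitable inexact directions. Levenberg–Marquardt directions give an order greater than one from a full neighbourhood of every such root, and order at least $\lambda_\mu$ in corank one. With a line search in place of the stored directions, convergence can be sublinear.

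*Mathematics Subject Classification:* 65H10; 65J15

## 1. Introduction

Singular Jacobians occur at turning points and bifurcation points of boundary value problems. We consider an equation
$$F(\xi)=0,$$
where $F$ is a $C^\infty$ map from an open subset $\Omega$ of a real Hilbert space $\mathcal H$ into $\mathcal H$. At the root $\xi^*$ we assume that $F'(\xi^*)$ is Fredholm of index zero, as it always is in $\mathbb R^n$. The dimension of its kernel is the *corank*. We also assume that the multiplicity $\mu$ of $\xi^*$, defined in Sect. 2, is finite.

At a simple root, the rate of an inexact Newton method is governed by the accuracy of the linear solves [6]. At a multiple root even the exact method is typically only linearly convergent, and only from part of a neighbourhood (see the survey [9]). Superlinear convergence can be restored by extrapolated steps [5], [11] or tensor models [8], under nondegeneracy conditions on higher derivatives. Anderson acceleration of Newton's method is superlinear for scalar equations [14], and an improved rate is proved for certain corank-one systems in [4]. A superlinear homotopy endgame for corank-one polynomial systems is given in [10]. Deflation [12] treats arbitrary isolated roots of polynomial systems, but it enlarges the system and uses higher derivatives.

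Axelsson and Chronopoulos [2, Sect. 4] proposed the method NNGCG, which stores inexact Newton directions and minimizes $\|F\|$ over their span. Their Theorem 4.2 is intended to cover multiple roots. It gives linear convergence when the Newton corrections are bounded, the linear solves are accurate enough, and a relative Hölder condition holds. We shall see that this last condition fails at every isolated singular limit. Moreover, their proof uses only the newest direction. We therefore ask what the stored directions achieve at a multiple root.

They restore superlinear convergence, and the worst-case order can be found exactly. When the directions and forcing terms are $O(\|\xi^k-\xi^*\|)$, the least possible R-order at a root of multiplicity $\mu\ge2$ is the number $\lambda_\mu$ of the Summary. Thus
$$\lambda_2=\frac{1+\sqrt{17}}4=1.280\ldots,\qquad \lambda_3=1.139\ldots,$$
and the same equation gives Newton's order $\lambda_1=2$. No nondegeneracy condition beyond finite multiplicity is imposed. The method is not given the multiplicity, the corank or the kernel.

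As in [2], the subspace problems are solved exactly. Our orders count outer iterations and do not include the cost of these problems. In $\mathbb R^n$ the untruncated method stops within $n$ steps, so its asymptotic order concerns infinite dimensions. We also treat a restarted version, whose restart length depends on the singularity and not on $n$.

The proof shows that all Newton points lie very near one affine space of dimension less than $\mu$, and then estimates the volume spanned by the directions. Determinant estimates of this kind were used for linear GMRES by Moret [13] and for greedy reduced bases in [7]. The local algebra we need is standard [1].

In Sect. 2 we prove the convergence estimates. In Sect. 3 we verify their hypotheses for Levenberg–Marquardt directions. In Sect. 4 we show that the order is sharp and that a line search alone does not suffice.

## 2. The untruncated method

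Up to signs and a shift in the numbering of the directions, the following is the method of [2, Sect. 4] with all directions retained.

**Algorithm 2.1** (untruncated NNGCG)

Choose $\xi^0\in\Omega$ and put $V_0=\{0\}$.

**For** $k=0,1,\dots$ **until** $F(\xi^k)=0$ **do**

1. Find $p^k$ with $\|F(\xi^k)+F'(\xi^k)p^k\|\le\rho_k\|F(\xi^k)\|$.
2. Let $d^k$ be the component of $p^k$ orthogonal to $V_k$, and put $V_{k+1}=V_k+\mathbb Rd^k$.
3. Let $\xi^{k+1}$ minimize $\|F\|$ on $\Omega\cap(\xi^k+V_{k+1})$.

**EndFor**

Throughout, the forcing terms satisfy $0\le\rho_k\le\rho<1$.

*Notation.* We write $\eta_k=\|F(\xi^k)\|$ and $\varepsilon_k=\rho_k+\|p^k\|$. The R-order of a sequence with $\eta_k\to0$ is $\liminf_k(\log(1/\eta_k))^{1/k}$. The letters $c,C$ denote positive constants independent of the iteration index.

The sequence $\eta_k$ is nonincreasing, and $\xi^k\in\xi^0+V_k$. Since $\xi^k$ is a minimizer, $F(\xi^k)$ is orthogonal to $F'(\xi^k)V_k$. Hence
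$$(F(\xi^k),F'(\xi^k)d^k)=(F(\xi^k),F'(\xi^k)p^k)\le-(1-\rho)\eta_k^2. \tag{1}$$

We next recall the definition of multiplicity. Let $\nu$ be the corank and $Y$ the range of $F'(\xi^*)$. Identify both $\ker F'(\xi^*)$ and $Y^\perp$ with $\mathbb R^\nu$. Let $s$ be the orthogonal projection of $\xi-\xi^*$ on the kernel, and let $u$ be that of $F(\xi)$ on $Y$. By the inverse function theorem, $(s,u)$ are local coordinates. We write $\xi=\Phi(s,u)$, so that
$$F(\Phi(s,u))=(g(s,u),u)\in\mathbb R^\nu\times Y .$$

Let $\mathcal E$ be the ring of germs of smooth functions at $0\in\mathbb R^\nu$ and $\mathfrak m$ its maximal ideal. Let $\mathcal I$ be the ideal generated by the components of $g(\cdot,0)$. The *multiplicity* is $\mu=\dim\mathcal E/\mathcal I$.

Put $h_j=\dim\mathcal E/(\mathcal I+\mathfrak m^j)$. By Nakayama's lemma, $h_j=h_{j+1}$ implies $\mathfrak m^j\subset\mathcal I$. So there is a least $N$ with $\mathfrak m^N\subset\mathcal I$, and
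$$1=h_1<h_2<\dots<h_N=\mu .$$
In corank one, $N=\mu$ and $h_j=j$.

For each $j<N$ choose monomials of degree $j$ that form a basis of $(\mathcal I+\mathfrak m^j)/(\mathcal I+\mathfrak m^{j+1})$. Together they form a basis $b_0=1,b_1,\dots,b_{\mu-1}$ of $\mathcal E/\mathcal I$. We order them by their degrees $\delta_i$. Then $\delta_i\ge j$ if and only if $i\ge h_j$.

**Lemma 2.1.** *Near $\xi^*$ the following statements hold.*

*(a) $F(\Phi(s,u))=U(s,u)(P(s),u)$, where $U$ is a smooth family of invertible operators and $P$ is the Taylor polynomial of $g(\cdot,0)$ of degree $N$.*

*(b) $\|\xi-\xi^*\|^N\le C\|F(\xi)\|$.*

*(c) There are fixed vectors $z_1,\dots,z_{\mu-1}$ and a smooth family of bounded operators $A(\xi)$ such that*
$$\xi-\xi^*=\sum_{i=1}^{\mu-1}b_i(s)z_i+A(\xi)F(\xi). \tag{2}$$

*Proof.* Write $g(s,u)=g(s,0)+G(s,u)u$ with $G$ smooth. The components of $g(\cdot,0)-P$ lie in $\mathfrak m^{N+1}\subset\mathfrak m\mathcal I$. Hence $P(s)=(I-M(s))g(s,0)$ for a smooth matrix $M$ with $M(0)=0$. This proves (a), with
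$$U=\begin{pmatrix}(I-M)^{-1}&G\\0&I\end{pmatrix}.$$

The components of $P$ also generate $\mathcal I$. All monomials of degree $N$ belong to $\mathcal I$, so $|s|^N\le C|P(s)|\le C\|F\|$. Together with $\|u\|\le\|F\|$, this gives (b).

By Taylor's formula,
$$\Phi(s,u)-\xi^*=\sum_{0<|\kappa|<N}s^\kappa x_\kappa+\sum_{|\kappa|=N}s^\kappa x_\kappa(s)+\Phi_1(s,u)u,$$
with constant vectors in the first sum and smooth coefficients elsewhere. Each monomial in the first sum is a linear combination of $b_1,\dots,b_{\mu-1}$ plus an element of $\mathcal I$. Each monomial in the second sum lies in $\mathcal I$. The right side is therefore $\sum b_i(s)z_i$ plus a smooth operator applied to $(P(s),u)$. Now (a) gives (c). □

By (b), the errors and the residuals have the same R-order.

Fix an open ball $B$ about $\xi^*$ whose concentric double $2B$ lies in $\Omega$. We take it so small that Lemma 2.1 holds on the closure of $2B$. We also require that the maps in the lemma, including $U^{-1}$, and their first two derivatives are bounded there.

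Our *standing assumption* is that Algorithm 2.1 generates an infinite sequence with $\xi^k\in B$ for all large $k$. The last requirement holds, for instance, if $\xi^k\to\xi^*$.

The next lemma is the main estimate.

**Lemma 2.2.** *Suppose that $\|p^k\|=O(\eta_k^\theta)$, where $0\le\theta\le1/N$. Then $\|d^k\|\ge c\eta_k$, and for every $K$*
$$\prod_{k=0}^K\frac{\|d^k\|}{\eta_k}\le C^{K+1}\max_{J,\pi}\ \prod_{k\in J}\eta_k^{\theta\delta_{\pi(k)}-1}\prod_{k\notin J}\varepsilon_k . \tag{3}$$
*Here $J$ ranges over the subsets of $\{0,\dots,K\}$, and $\pi$ over the injections of $J$ into $\{0,\dots,\mu-1\}$. If all iterates lie in $B$, the constants depend only on $F$, $B$, $\rho$, $\theta$ and the constant in the hypothesis.*

*Proof.* The first assertion follows from (1).

For $\xi\in B$, differentiate (2) in an arbitrary direction $p$ and add the result to (2). Regarding $b_i$ as a function of $\xi$, we obtain
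$$\xi+p-\xi^*=\sum_{i=1}^{\mu-1}(b_i+b_i'p)z_i+A(F+F'p)+(A'p)F .$$
Here $|b_i+b_i'p|\le C(\|\xi-\xi^*\|+\|p\|)^{\delta_i}$. Put $z_0=\xi^*-\xi^0$ and $q^k=\xi^k+p^k-\xi^0$. By Lemma 2.1(b),
$$q^k=\sum_{i=0}^{\mu-1}c_{ki}z_i+r^k,\qquad |c_{ki}|\le C\eta_k^{\theta\delta_i},\qquad \|r^k\|\le C\varepsilon_k\eta_k . \tag{4}$$
For the finitely many iterates outside $B$ we take $r^k=q^k$ and enlarge $C$.

Since $q^k-d^k\in V_k$ and the $d^k$ are orthogonal,
$$\prod_{k=0}^K\|d^k\|=\|q^0\wedge\dots\wedge q^K\| .$$
Insert (4) and expand. A term in which some $z_i$ occurs twice vanishes. The remaining terms correspond to the pairs $(J,\pi)$, of which there are at most $(K+2)^\mu\le2^{\mu(K+1)}$. Hadamard's inequality, applied to each term, gives (3). □

**Theorem 2.1.** *Under the standing assumption, let $\sup_k\|p^k\|<\infty$. Then $\xi^k\to\xi^*$ and $\limsup\eta_k^{1/k}<1$. If also $\rho_k+\|p^k\|\to0$, then $\eta_k^{1/k}\to0$.*

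*Proof.* Lemma 2.2 with $\theta=0$ gives
$$c^{K+1}\le\prod_{k=0}^K\frac{\|d^k\|}{\eta_k}\le C^{K+1}\eta_K^{-\mu}\max_{|J|\le\mu}\prod_{k\notin J}\varepsilon_k . \tag{5}$$
If $\varepsilon_k\to0$, the $K$th root of the maximum tends to zero. This proves the last assertion.

For the first, suppose that $\eta_K\ge2^{-K-1}$. Since $\varepsilon_k$ is bounded, the middle product in (5) is at most $C_1^{K+1}$, with $C_1\ge c$ independent of $K$. Each factor is at least $c$. Hence at least half of the indices $k\le K$ satisfy $\|d^k\|\le M\eta_k$, where $M=C_1^2/c$.

Take such an index with $\xi^k\in B$. For small $\tau>0$ the point $\xi^k+\tau d^k$ lies in $2B$, and (1) gives
$$\eta_{k+1}^2\le\|F(\xi^k+\tau d^k)\|^2\le\bigl(1-2\tau(1-\rho)+CM^2\tau^2\bigr)\eta_k^2 .$$
A fixed small $\tau$ yields $\eta_{k+1}\le q\eta_k$ with $q<1$. Thus for every $K$ either $\eta_K<2^{-K-1}$ or $\eta_{K+1}\le Cq^{K/2}$. Lemma 2.1(b) then gives $\xi^k\to\xi^*$. □

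*Remark.* 1. Hypothesis (i.b) of [2], together with the accuracy condition of Theorem 4.2 there, makes $p^k$ bounded by [2, (24)]. Theorem 2.1 therefore gives R-linear convergence without the relative Hölder condition [2, (18)].

2\. That condition cannot hold at an isolated singular limit. It implies
$$\|F(\xi^k+\varphi)-F(\xi^k)\|\le(1+K_\gamma\|\varphi\|^\gamma)\,\|F'(\xi^k)\varphi\| .$$
If $\xi^k\to\xi^*$ and $\varphi$ is a small vector in $\ker F'(\xi^*)$, then $F(\xi^*+\varphi)=0$.

3\. Suppose that $\Omega=\mathcal H$, that $F'$ is Lipschitz, and that $\|F\|$ is bounded away from zero outside $B$. Bounded directions then give
$$\eta_{k+1}\le(1-\tau(1-\rho))\eta_k+C\tau^2\qquad(0\le\tau\le1), \tag{6}$$
so $\eta_k\to0$. The iterates eventually stay in $B$, and Theorem 2.1 is global.

We now determine an order of convergence from the numbers $h_j$.

**Theorem 2.2.** *Under the standing assumption, let*
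$$\|p^k\|=O(\eta_k^\theta),\qquad \rho_k=O(\eta_k^\alpha),\qquad 0<\alpha\le\theta\le1/N .$$
*Then the R-order is at least the unique root $\lambda>1$ of*
$$\theta\sum_{j=1}^{N-1}\lambda^{-h_j}+\bigl(1+\alpha-(N-1)\theta\bigr)\lambda^{-\mu}=1. \tag{7}$$

*Proof.* The coefficients in (7) are positive and sum to $1+\alpha$, so the root exists and is unique.

Put $l_k=\log(\eta_0/\eta_k)$ and $S_K=l_0+\dots+l_K$. The $l_k$ are nonnegative and nondecreasing, and they tend to infinity by Theorem 2.1. Take logarithms in (3), using $\|d^k\|\ge c\eta_k$ and $\varepsilon_k=O(\eta_k^\alpha)$. This gives
$$\alpha S_K\le CK+\max_{J,\pi}\sum_{k\in J}(1+\alpha-\theta\delta_{\pi(k)})\,l_k\qquad(K\ge\mu).$$
The numbers $1+\alpha-\theta\delta_i$ are positive and nonincreasing in $i$. The maximum is therefore attained by pairing $i$ with $k=K-i$ for all $i<\mu$. Moreover,
$$\sum_{i<\mu}l_{K-i}=S_K-S_{K-\mu},\qquad \sum_{i<\mu}\delta_i\,l_{K-i}=\sum_{j=1}^{N-1}(S_{K-h_j}-S_{K-\mu}).$$
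It follows that
$$S_K\ge\theta\sum_{j=1}^{N-1}S_{K-h_j}+\bigl(1+\alpha-(N-1)\theta\bigr)S_{K-\mu}-CK. \tag{8}$$

Put $T_K=S_K-(C/\alpha)K-C_2$, where $\alpha C_2\ge(C/\alpha)(1+\alpha)\mu$. Then $T_K$ satisfies (8) without the term $-CK$. Since $S_K/K\to\infty$, we have $T_K>0$ for all large $K$.

Choose $c$ so that $T_K\ge c\lambda^K$ at $\mu$ consecutive large indices. By (7) and induction, this holds at all later indices. Hence $l_K\ge S_K/(K+1)\ge c\lambda^K/(K+1)$. □

**Corollary 2.1.** *Under the standing assumption, let $\rho_k+\|p^k\|=O(\|\xi^k-\xi^*\|)$. Then the R-order is at least $\lambda_\mu$, whatever the corank.*

*Proof.* By Lemma 2.1(b) we may take $\alpha=\theta=1/N$. Equation (7) becomes
$$\sum_{j=1}^{N-1}(1-\lambda^{-h_j})+2(1-\lambda^{-\mu})=1 .$$
The left side increases with $\lambda$, and $h_1,\dots,h_{N-1}$ are distinct elements of $\{1,\dots,\mu-1\}$. The root is therefore smallest when all these elements occur. In that case it is $\lambda_\mu$. □

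## 3. Regularized directions and restarting

Near a multiple root the exact Newton correction may be very long or may not exist. We show that short inexact corrections are always available. For $F(\xi)\ne0$ define
$$\omega(\xi)^2=\min_p\left\{\frac{\|F(\xi)+F'(\xi)p\|^2}{\|F(\xi)\|^2}+\|p\|^2\right\}.$$
The minimizer is
$$p=-\bigl(F'(\xi)^*F'(\xi)+\|F(\xi)\|^2I\bigr)^{-1}F'(\xi)^*F(\xi). \tag{9}$$
This is the Levenberg–Marquardt direction with the parameter of Yamashita and Fukushima [15]. At $\xi=\xi^k$ it satisfies step 1 with $\rho_k=\omega(\xi^k)$, and $\|p^k\|\le\omega(\xi^k)$.

We use three facts from semialgebraic geometry [3].

- If $0$ lies in the closure of a semialgebraic set, there is an analytic arc $s(t)$ with $s(0)=0$ that lies in the set for small $t>0$.
- A semialgebraic function of $r>0$ that tends to zero with $r$ is $O(r^\beta)$ for some $\beta>0$.
- A real polynomial has finitely many critical values.

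**Lemma 3.1.** *There is $\theta\in(0,1/N]$ such that $\omega(\xi)=O(\|F(\xi)\|^\theta)$ as $\xi\to\xi^*$. In corank one, $\omega(\xi)=O(\|\xi-\xi^*\|)$.*

*Proof.* For $v\in\mathbb R^\nu$ take $p=\Phi'(s,u)(v,-u)$. By Lemma 2.1(a),
$$F+F'p=U\,(P+P'v,\,0)+\bigl(U'(v,-u)\bigr)(P,u).$$
Hence $\omega(\xi)\le C(\omega_0(s)+\|u\|)$, where $\omega_0(0)=0$ and
$$\omega_0(s)=\inf_v\left\{\frac{|P(s)+P'(s)v|}{|P(s)|}+|v|\right\}\qquad(s\ne0).$$
In corank one $P$ is a multiple of $s^\mu$, and the choice $v=-s/\mu$ proves the assertion.

In general $\omega_0$ is semialgebraic, and we claim that it tends to zero at $0$. The argument is the usual one for inequalities of Łojasiewicz type. If the claim fails, there is an analytic arc with $s(0)=0$ and $\omega_0(s(t))\ge c$ for small $t>0$. Write $P(s(t))=t^ja+O(t^{j+1})$ with $a\ne0$ and $j\ge1$. The choice $v=-ts'(t)/j$ gives $P+P'v=O(t^{j+1})$. Thus $\omega_0(s(t))=O(t)$, a contradiction.

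It follows that $\sup_{|s|\le r}\omega_0(s)=O(r^\beta)$ for some $\beta\in(0,1]$. By Lemma 2.1(b) we may take $\theta=\beta/N$. □

**Theorem 3.1.** *Let $\Omega$ be a sufficiently small open ball about $\xi^*$, and use the directions (9). For every $\xi^0$ sufficiently close to $\xi^*$, Algorithm 2.1 is well defined. It either reaches $\xi^*$ or converges to it with R-order greater than one. In corank one the R-order is at least $\lambda_\mu$.*

*Let $\theta$ be as in Lemma 3.1, and restart the algorithm every $q$ steps, where $q\ge\mu(1+1/\theta)$ is fixed. For $\xi^0$ sufficiently close to $\xi^*$, the restarted method satisfies*
$$\eta_{(j+1)q}\le C\,\eta_{jq}^{\,1+\theta/\mu}$$
*until termination. In corank one, $q=\mu(\mu+1)$ suffices.*

*Proof.* Take $\Omega=2B$ so small that $\omega\le\frac12$ and $\|F\|\le1$ there. If $\eta_0$ is small, Lemma 2.1(b) shows that all points of $\overline\Omega$ with $\|F\|\le\eta_0$ lie in $B$. Each search space meets $\overline\Omega$ in a compact set. So the minimizers exist and lie in $B$. The assertions on the order follow from Lemma 3.1, Theorem 2.2 with $\alpha=\theta$, and Corollary 2.1.

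For the restarted method, apply (5) to one cycle, with $K=q$ and with $p^q$ given by (9). The constants are the same in all cycles. We obtain $\eta_q^\mu\le C\eta_0^{\theta(q+1-\mu)}$, and $\theta(q+1-\mu)\ge\mu+\theta$. In corank one we may take $\theta=1/\mu$. □

## 4. Lower bounds

We first show that the order cannot be improved. Let $\mu\ge2$ and $\Omega=\mathcal H=\mathbb R^{\mu-1}\times\ell^2$. We write points as $\xi=(x_1,\dots,x_{\mu-1},w)$, where $w=(w_0,w_1,\dots)$. Put $\gamma_j=2^{-j-1}$ and $\gamma=(\gamma_j)_{j\ge0}$, and define
$$F(\xi)=\bigl(x_1^\mu,\ x_2-x_1^2,\ \dots,\ x_{\mu-1}-x_1^{\mu-1},\ w-x_1^\mu\gamma\bigr). \tag{10}$$
The only root is $\xi^*=0$. It has corank one and multiplicity $\mu$. The sublevel sets of $\|F\|$ are bounded.

**Theorem 4.1.** *Let $0<\alpha\le1/\mu$, and let $\lambda>1$ solve*
$$\mu\lambda^\mu=\lambda^{\mu-1}+\dots+\lambda+1+\mu\alpha. \tag{11}$$
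*For the map (10) there is a run of Algorithm 2.1 that converges to $0$ with R-order exactly $\lambda$ and satisfies*
$$\|p^k\|=O(\|\xi^k\|),\qquad \rho_k=O(\|\xi^k\|^{\mu\alpha}).$$
*Hence Corollary 2.1 is sharp for every $\mu\ge2$. Theorem 2.2 is sharp in corank one for $\theta=1/\mu$ and every $\alpha\in(0,1/\mu]$.*

*Proof.* Equation (11) is (7) in corank one with $\theta=1/\mu$. By Lemma 2.1(b), the last two assertions follow from the first.

Put $\beta=\mu\alpha$, and let $f_j$ be the unit vectors of $\ell^2$. Given $s_j>0$, define
$$t_j=(-1)^{\mu-1}s_j^{\mu+\beta},\qquad y_j=\Bigl(\bigl((1-i/\mu)s_j^i\bigr)_{i=1}^{\mu-1},\ t_jf_j\Bigr).$$
At any point $\xi$ with $x_1=s_j$, direct calculation gives
$$F(\xi)+F'(\xi)(y_j-\xi)=(0,t_jf_j),\qquad |t_j|\le s_j^\beta\|F(\xi)\|. \tag{12}$$

Let $T$ be large, and put $s_j=\exp(-T\lambda^j)$ for $0\le j<\mu$. For $k\ge\mu$, let $\mathcal A_k$ be the affine hull of $y_0,\dots,y_{k-1}$. It has dimension $k-1$. Let $\zeta^k$ minimize $\|F\|$ on $\mathcal A_k$, and let $s_k$ be the first coordinate of $\zeta^k$. We prove by induction that
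$$s_j>0,\qquad \bigl|\lambda^{-j}\log(1/s_j)-T\bigr|\le\sum_{i=0}^{j}i\lambda^{-i}. \tag{13}$$
The right side is bounded independently of $j$ and $T$.

Assume (13) for $j<k$, and put $n=k-\mu$. Call a quantity *negligible* if it is $O(\exp(-cT\lambda^k))$, with constants depending only on $\mu$ and $\alpha$. We denote any such quantity by $\epsilon$. For large $T$ it is smaller than any prescribed multiple of $4^{-k}$, uniformly in $k$. By (13), $s_j\le s_{j-1}/2$ for $1\le j<k$, and $s_j/s_{j-1}$ is negligible if also $j\ge n$.

*Step 1: coordinates on $\mathcal A_k$.* Let $\xi=\sum_{j<k}c_jy_j$ with $\sum c_j=1$. Then $w_j=c_jt_j$ for $j<k$, and $w_j=0$ for $j\ge k$. For every polynomial $\varphi(s)=\sum_{i<\mu}\varphi_is^i$,
$$\sum_{j<k}c_j\varphi(s_j)=\Lambda_x(\varphi):=\varphi_0+\sum_{i=1}^{\mu-1}\frac{\mu}{\mu-i}\,\varphi_ix_i .$$
Let $L_n,\dots,L_{k-1}$ be the Lagrange polynomials for the nodes $s_n,\dots,s_{k-1}$. They form a basis of the polynomials of degree less than $\mu$. Hence $x_1,\dots,x_{\mu-1}$ and $w_0,\dots,w_{n-1}$ are free coordinates on $\mathcal A_k$, and
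$$w_r=t_r\Lambda_x(L_r)-\sum_{j<n}\frac{t_rL_r(s_j)}{t_j}\,w_j\qquad(n\le r<k). \tag{14}$$

*Step 2: the coefficients in (14).* In the following products, $i$ ranges over $n\le i<k$. We have
$$L_r(s)=L_r(0)\prod_{i\ne r}(1-s/s_i),\qquad L_r(0)=\prod_{i\ne r}(1-s_r/s_i)^{-1}.$$
Put $E_r=t_rL_r(0)$. Then
$$|E_r|=(1+\epsilon)\,s_r^{1+\beta+r-n}\prod_{i>r}s_i .$$
It follows that $|E_{r+1}/E_r|=(1+\epsilon)(s_{r+1}/s_r)^{1+\beta+r-n}$ is negligible. By the choice of sign in $t_n$,
$$E:=E_n=(1+\epsilon)\,s_n^{1+\beta}s_{n+1}\cdots s_{k-1}>0. \tag{15}$$

By (11) and (13), $\mu^{-1}\log(1/E)=(T+O(1))\lambda^k$. Hence $E^{1/\mu}/s_{k-1}$ is negligible.

For $j<n$ we have $|L_r(s_j)|\le(2s_j/s_r)^{\mu-1}$. Therefore
$$\sum_{j<n}\left|\frac{t_rL_r(s_j)}{t_j}\right|\le2^{\mu-1}\sum_{j<n}(s_r/s_j)^{1+\beta},$$
which is negligible.

*Step 3: the minimizer.* Let the vector $v$ consist of the numbers $x_i-x_1^i$ for $2\le i<\mu$ and $w_j-\gamma_jx_1^\mu$ for $j<n$. Then $(x_1,v)$ are also free coordinates on $\mathcal A_k$. Let $\mathcal K$ be the region where $|x_1|^\mu\le2E$ and $|v|\le2E$. It contains all points of $\mathcal A_k$ with $\|F\|\le2E$.

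In $\mathcal K$ we have $x_i=O(E^{i/\mu})$, and $w_j=O(E)$ for $j<n$. The coefficient of $s^i$ in $L_r/L_r(0)$ is $O(s_{k-1}^{-i})$. So (14) and Step 2 give, uniformly in $\mathcal K$,
$$w_n=(1+\epsilon)E,\qquad w_r=\epsilon E\quad(n<r<k).$$
Put $z=x_1^\mu/E$ and $\Gamma=1+\sum_{j\ge n}\gamma_j^2\in[1,4/3]$. Then, in $\mathcal K$,
$$\frac{\|F\|^2}{E^2}=\frac{|v|^2}{E^2}+1-\frac{\gamma_n^2}{\Gamma}+\Gamma\Bigl(z-\frac{\gamma_n}\Gamma\Bigr)^2+\epsilon .$$
Compare with the point where $v=0$ and $z=\gamma_n/\Gamma$. It follows that $\zeta^k\in\mathcal K$, and that $(z-\gamma_n/\Gamma)^2$ is negligible at $\zeta^k$. For large $T$ we conclude that
$$\tfrac12\gamma_nE\le s_k^\mu\le E,\qquad \tfrac12E\le\|F(\zeta^k)\|\le2E. \tag{16}$$

*Step 4: the sign of $s_k$.* For odd $\mu$, (16) gives $s_k>0$. Suppose that $\mu$ is even and $s_k<0$. Replace $x_1=s_k$ by $|s_k|$, keeping $v$ fixed. The new point is in $\mathcal K$. The only components of $F$ that change are $w_r-\gamma_rx_1^\mu$ for $n\le r<k$.

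The coordinate $x_i$ increases by $2|s_k|^i$ for odd $i$ and is unchanged for even $i$. The coefficient of $s$ in $L_n/L_n(0)$ is $-(1+\epsilon)/s_{k-1}$. Put
$$\Delta=\frac{2\mu}{\mu-1}\,\frac{E|s_k|}{s_{k-1}} .$$
By (14), $w_n$ changes by $-(1+\epsilon)\Delta$, and each $w_r$ with $r>n$ changes by $\epsilon\Delta$. At both points $w_n-\gamma_nx_1^\mu\ge E/3$, and all components of $F$ are $O(E)$. Thus $\|F\|^2$ decreases strictly, which is impossible. Hence $s_k>0$.

*Step 5: the induction.* Write $\sigma_j=\log(1/s_j)$. By (15) and (16),
$$\bigl|\mu\sigma_k-\sigma_{k-1}-\dots-\sigma_{n+1}-(1+\beta)\sigma_n\bigr|\le(n+3)\log2\le\mu k .$$
By (11), $\lambda^{-k}\sigma_k$ differs by at most $k\lambda^{-k}$ from a convex combination of the numbers $\lambda^{-j}\sigma_j$, $n\le j<k$. This proves (13) for $j=k$. It also follows that $\log(1/\|F(\zeta^k)\|)$ lies between two positive multiples of $\lambda^k$.

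*Step 6: the first iterations.* It remains to lead the algorithm to the search space $\mathcal A_\mu$. On a finite-dimensional affine space, $\|F\|^2$ is a polynomial with bounded sublevel sets. It has finitely many critical values, so its critical set is bounded. We can therefore choose affine spaces
$$\mathcal A_\mu\supset\mathcal A_{\mu-1}\supset\dots\supset\mathcal A_1,\qquad \dim\mathcal A_i=i-1,$$
such that $\mathcal A_i$ contains no critical point of $\|F\|^2$ restricted to $\mathcal A_{i+1}$.

For $i<\mu$, let $\zeta^i$ minimize $\|F\|$ on $\mathcal A_i$. There is a vector $p$ parallel to $\mathcal A_{i+1}$ with $(F(\zeta^i),F'(\zeta^i)p)<0$. It is not parallel to $\mathcal A_i$. A small positive multiple of it satisfies step 1 with a forcing term less than one, and the next search space is then $\mathcal A_{i+1}$.

For $k\ge\mu$ use the direction $y_k-\zeta^k$ at $\zeta^k$. Its length is $O(\|\zeta^k\|)$. By (12) it is admissible with forcing term $s_k^\beta\le\min\{s_0^\beta,\|\zeta^k\|^\beta\}$. The next search space is $\mathcal A_{k+1}$. Thus $\xi^k=\zeta^{k+1}$ is the required run. □

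The example uses the freedom allowed in step 1. We do not claim that exact Newton directions, or the directions (9), attain the bound.

The estimates of [2] apply equally to the version of NNGCG that performs only a line search. At a multiple root that version need not even converge linearly, although its directions satisfy the hypothesis of Corollary 2.1.

**Theorem 4.2.** *Let $F(x,y)=(x^8,y-x^2)$ and $\xi^0=(x_0,x_0^2)$, with $x_0>0$ small. Newton's method with exact line search on $\|F\|$ converges to $0$, and its corrections are $O(\|\xi^k\|)$. Nevertheless,*
$$\|F(\xi^k)\|\ge(k+x_0^{-1/2})^{-16}.$$

*Proof.* Put $v=x^2-y$. The Newton correction is $(-x/8,\ v-x^2/4)$. A step of length $\tau$ gives
$$x(\tau)=(1-\tau/8)x,\qquad v(\tau)=(1-\tau)v+\tau^2x^2/64 .$$
We show that the conditions $0<x\le x_0$ and $0\le v\le x^3$ are preserved.

Negative $\tau$ increases the residual, so the optimal $\tau$ is positive. Since $v(\tau)\le\|F(x,y)\|\le2x^3$, we have $\tau^2\le64x(\tau+2)$. For small $x_0$ this gives $\tau\le12\sqrt x<1$. Hence $0<x(\tau)<x$ and $v(\tau)>0$.

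Suppose that $v(\tau)>x(\tau)^3$, so that $v(\tau)\ge x^3/2$. Stationarity gives $v(\tau)v'(\tau)=x\,x(\tau)^{15}\le x^{16}$. Thus $-v+\tau x^2/32\le2x^{13}$, and
$$v(\tau)\le(1-\tau/2)v+\tau x^{13}\le(1-3\tau/8)x^3\le x(\tau)^3 .$$
This contradiction proves the invariance.

The corrections are therefore $O(x_k)$. Inequality (6) holds along this bounded sequence, so $\xi^k\to0$. Finally, $x_{k+1}\ge(1-\frac32\sqrt{x_k})x_k$ implies $x_{k+1}^{-1/2}\le x_k^{-1/2}+1$. Since $\|F(\xi^k)\|\ge x_k^8$, the bound follows. □

## 5. Conclusions

Near a root of finite multiplicity, Newton's method with exact line search can converge sublinearly. The untruncated NNGCG method converges at least R-linearly whenever its directions are bounded and its forcing terms stay away from one. If the directions and forcing terms are of the order of the error, its worst-case R-order over all roots of multiplicity $\mu\ge2$ is exactly $\lambda_\mu$. With Levenberg–Marquardt directions it converges superlinearly from a full neighbourhood, in any corank, and sufficiently long restart cycles preserve this.

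We have not determined the shortest restart length that gives superlinear convergence, nor whether (7) is sharp in higher corank.

## References

1. Arnold, V.I., Gusein-Zade, S.M., Varchenko, A.N. (1985): Singularities of Differentiable Maps, Vol. I. Birkhäuser
2. Axelsson, O., Chronopoulos, A.T. (1994): On nonlinear generalized conjugate gradient methods. Numer. Math. **69**, 1–15
3. Bochnak, J., Coste, M., Roy, M.-F. (1998): Real Algebraic Geometry. Springer
4. Dallas, M., Pollock, S. (2023): Newton–Anderson at singular points. Int. J. Numer. Anal. Model. **20**; arXiv:2207.12334
5. Decker, D.W., Kelley, C.T. (1982): Convergence acceleration for Newton's method at singular points. SIAM J. Numer. Anal. **19**, 219–229
6. Dembo, R.S., Eisenstat, S.C., Steihaug, T. (1982): Inexact Newton methods. SIAM J. Numer. Anal. **19**, 400–408
7. DeVore, R., Petrova, G., Wojtaszczyk, P. (2013): Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. **37**, 455–466
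8. Feng, D., Frank, P.D., Schnabel, R.B. (1993): Local convergence analysis of tensor methods for nonlinear equations. Math. Programming **62**, 427–459
9. Griewank, A. (1985): On solving nonlinear equations with simple singularities or nearly singular solutions. SIAM Rev. **27**, 537–563
10. Karapetyants, M., Kolmogorov, V., Zapata, J. (2026): A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329
11. Kelley, C.T. (1986): A Shamanskiĭ-like acceleration scheme for nonlinear equations at singular roots. Math. Comp. **47**, 609–623
12. Leykin, A., Verschelde, J., Zhao, A. (2006): Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. **359**, 111–122
13. Moret, I. (1997): A note on the superlinear convergence of GMRES. SIAM J. Numer. Anal. **34**, 513–516
14. Pollock, S. (2019): Fast convergence to higher multiplicity zeros. arXiv:1911.10647
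15. Yamashita, N., Fukushima, M. (2001): On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. **15**, 239–249
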